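# Limits of information criteria for the Lasso in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Gaussian regression, the AIC for the Lasso has a finite correction that is exactly unbiased in every dimension. For generalized linear models, Ninomiya and Kawano (2016) obtained an asymptotic counterpart in fixed dimension. We show that the complex zeros of the moment generating function of the response limit how far it can be improved. We consider one-parameter natural exponential families with a known intercept, confine the true and fitted natural parameters to a compact interval, and take the worst case over fixed designs with $n$ rows and any number of columns. If the moment generating function is entire and has a zero, then every criterion estimates the Kullback-Leibler loss with error $n^{1-o(1)}$, and every rule for choosing the regularization parameter has regret $n^{1-o(1)}$. Consequently, among families with tails lighter than the Poisson, only the Gaussian allows the trivial order $n$ to be improved by a power of $n$. For counts with positive masses of order $(y!)^{-\alpha+o(1)}$, a finite-variance unbiased criterion exists for all designs if and only if there is no zero. Otherwise, the optimal error and regret both equal $n\exp\{-(\kappa+o(1))\log n/\log\log n\}$, where $\kappa$ is given explicitly by $\alpha$ and the nearest zero. The lower bounds use a number of regressors proportional to $n$.

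**MSC subject classifications:** Primary 62J07, 62J12; secondary 62C20, 62E10.

**Keywords and phrases:** Chebyshev polynomial, finite correction, Kullback-Leibler divergence, Marcinkiewicz theorem, minimax lower bound, tuning parameter.

## 1. Introduction

The predictions of the Lasso (Tibshirani 1996) depend on a regularization parameter $\lambda$. One way to choose it is to minimize an estimate of the Kullback-Leibler loss, as the AIC does (Akaike 1973). In Gaussian regression with known variance, the identity of Stein (1981) gives an exactly unbiased estimate (Efron et al. 2004; Zou, Hastie and Tibshirani 2007). Bellec and Zhang (2021) computed its mean squared error without any restriction on the number $p$ of regressors.

Less is available for other responses. Ninomiya and Kawano (2016) remarked that the Gaussian finite correction does not carry over to generalized linear models, and derived a criterion whose bias correction is valid asymptotically for fixed $p$. They left its good empirical performance for large $p$ as a problem for future work. Flynn, Hurvich and Simonoff (2013) proved efficiency of AIC-type tuning under regularity and growth conditions. For Poisson responses, the identity of Hudson (1978) yields an exactly unbiased criterion (Deledalle 2017; Oliveira, Lei and Tibshirani 2022). For further families, Deledalle (2017) either reversed the direction of the divergence or used an approximation. These works do not settle whether the other families await a better identity or face a real obstruction.

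We show that there is an obstruction, and that it affects biased criteria and cross-validation as well. The loss involves the mean function $L'/L$, where $L$ is the moment generating function, so a complex zero of $L$ produces a pole. If $L$ is entire, one such zero prevents any method from improving on the trivial order $n$ by a power of $n$ in the worst case over designs (Theorem 2). This holds however far the zero lies from the true parameters. It leads to a characterization of the Gaussian among families with tails lighter than the Poisson (Theorem 3), and to a sharp exponent for counts with factorial-type tails (Theorem 4). For example, Poisson regression admits a criterion with error $O(\sqrt n)$ for all designs, whereas the optimal worst-case error in zero-truncated Poisson regression is $n^{1-o(1)}$. All results assume a known intercept and a compact range for the true and fitted natural parameters.

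Several ingredients are known. Pairing polynomial approximation with two nearly indistinguishable priors follows Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2019). Kang, Polyanskiy and Teh (2026) used polynomial approximation for empirical Bayes estimation of analytic functions. The special case of binomial responses reflects the nonidentifiability of binomial mixtures noted by Robbins (1956). What is added here is a proof that the pole survives in the risk of the Lasso, a design that converts it into tuning regret, and matching upper bounds for arbitrary designs in the count case.

Section 2 gives the setting. Section 3 constructs criteria, and Section 4 derives the lower bound. The two are combined in Section 5. Section 6 contains extensions, and Section 7 discusses the scope of the results.

## 2. Setting and assumptions

Let $\nu$ be a nondegenerate probability measure on $\mathbb R$, let $L(\zeta)=\int e^{\zeta y}\nu(dy)$, and let $\Theta$ be the interior of $\{\theta\in\mathbb R:L(\theta)<\infty\}$. With $a=\log L$ on $\Theta$, put
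$$P_\theta(dy)=\exp\{\theta y-a(\theta)\}\nu(dy).$$
We fix an interval $I=[\theta_-,\theta_+]\subset\Theta$ with $\theta_-<\theta_+$.

A design consists of an $n\times p$ matrix $\boldsymbol X$ with rows $\boldsymbol X_i$ and a known intercept $\theta_0\in I$. The parameter set is $\mathcal B=\{\boldsymbol\beta:\theta_0+\boldsymbol X_i\boldsymbol\beta\in I\text{ for all }i\}$. The responses $y_i\sim P_{\theta_i^*}$ are independent, where $\theta_i^*=\theta_0+\boldsymbol X_i\boldsymbol\beta^*$ and $\boldsymbol\beta^*\in\mathcal B$. The model of Ninomiya and Kawano (2016) has $\theta_0=0$; another value amounts to moving the origin of the natural parameter.

For $\boldsymbol\theta\in I^n$, define
$$D(\boldsymbol\theta;\boldsymbol y)=\sum_{i=1}^n\{y_i(\theta_i-\theta_0)-a(\theta_i)+a(\theta_0)\},$$
$$\ell(\boldsymbol\theta)=\sum_{i=1}^n\{a(\theta_i)-a(\theta_0)-a'(\theta_i^*)(\theta_i-\theta_0)\}.$$
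These are the log-likelihood and the Kullback-Leibler loss, each measured from its value at $\boldsymbol\beta=\boldsymbol0$. The Lasso minimizes
$$-D(\theta_0\boldsymbol1+\boldsymbol X\boldsymbol\beta;\boldsymbol y)+\lambda\|\boldsymbol\beta\|_1$$
over $\mathcal B$. We denote its unique vector of fitted natural parameters by $\hat{\boldsymbol\theta}_\lambda$, and set $\hat{\boldsymbol\theta}_\infty=\theta_0\boldsymbol1$.

A *finite correction* is a statistic that has finite variance and expectation $\mathrm E\,\ell(\hat{\boldsymbol\theta}_\lambda)$ for every $\boldsymbol\beta^*\in\mathcal B$. To assess arbitrary criteria $\mathrm{IC}$ and selection rules $\hat\lambda\in[0,\infty]$, possibly randomized, we use
$$\mathrm{Err}_n=\sup_{\boldsymbol X,\theta_0,\lambda}\ \inf_{\mathrm{IC}}\ \sup_{\boldsymbol\beta^*}\ \mathrm E|\mathrm{IC}-\ell(\hat{\boldsymbol\theta}_\lambda)|$$
and
$$\mathrm{Reg}_n=\sup_{\boldsymbol X,\theta_0}\ \inf_{\hat\lambda}\ \sup_{\boldsymbol\beta^*}\ \Big\{\mathrm E\,\ell(\hat{\boldsymbol\theta}_{\hat\lambda})-\inf_\lambda\mathrm E\,\ell(\hat{\boldsymbol\theta}_\lambda)\Big\}.$$
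Here $p$ is unrestricted. Both quantities are trivially $O(n)$.

We invoke the following conditions separately.

(C1) $\Theta=\mathbb R$, so that $L$ is entire.

(C2) $\int\exp\{K|y|\log(1+|y|)\}\nu(dy)<\infty$ for every $K>0$.

(C3) $\nu$ is carried by $\{0,1,2,\ldots\}$, all its masses $\nu(y)$ are positive, and $-\log\nu(y)\sim\alpha y\log y$ for some $\alpha\in(0,\infty)$.

Condition (C2) is what we mean by tails lighter than the Poisson. Each of (C2) and (C3) implies (C1). The letters $C$ and $c$ denote positive constants independent of $n$. In upper bounds, they are also independent of the design, $\boldsymbol\beta^*$ and $\lambda$.

Write $D_\lambda(\boldsymbol y)=D(\hat{\boldsymbol\theta}_\lambda(\boldsymbol y);\boldsymbol y)$. For $t\ge0$, let $\tilde{\boldsymbol\theta}_t(\boldsymbol y)$ be the fit at the smallest $\lambda$ with $D_\lambda(\boldsymbol y)\le t$. The following properties are proved in the appendix.

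(R1) $\|\hat{\boldsymbol\theta}_\lambda(\boldsymbol y)-\hat{\boldsymbol\theta}_\lambda(\boldsymbol y')\|\le C\|\boldsymbol y-\boldsymbol y'\|$.

(R2) The path $\hat{\boldsymbol\theta}_\lambda$ is continuous on $[0,\infty]$, $D_\lambda$ is nonincreasing, and $\|\hat{\boldsymbol\theta}_\lambda-\hat{\boldsymbol\theta}_{\lambda'}\|^2\le C|D_\lambda-D_{\lambda'}|$.

(R3) For each coordinate vector $\boldsymbol e_j$, $\|\tilde{\boldsymbol\theta}_t(\boldsymbol y+u\boldsymbol e_j)-\tilde{\boldsymbol\theta}_t(\boldsymbol y)\|^2\le C\{u^2+|u|(\sqrt n+\|\boldsymbol y\|)\}$.

Finally, let $T_k$ be the Chebyshev polynomials and $\omega(dx)=dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$. Let $\mathcal E_\rho$ be the open elliptical region with foci $\pm1$ whose semiaxes sum to $\rho>1$. If $h$ is analytic on $\mathcal E_\rho$ and $|h|\le M$ there, Bernstein's estimate gives
$$\Big|\int T_kh\,d\omega\Big|\le M\rho^{-k}.\tag{1}$$
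The Chebyshev series of $h$ truncated at degree $k$ then has uniform error at most $2M\rho^{-k}/(\rho-1)$ on $[-1,1]$ (Trefethen 2013, Theorems 8.1 and 8.2).

## 3. Bias evaluation

Suppose that the translate of $\nu$ by $u$ has a density $r_u$ with respect to $\nu$. A change of variables gives the Hudson-type identity
$$\mathrm E_\theta\{r_u(y)h(y-u)\}=e^{u\theta}\,\mathrm E_\theta h(y).\tag{2}$$
This suggests approximating $a'$ by a finite real sum $b(\theta)=\sum_ub_ue^{u\theta}$ over such shifts. Put
$$\varepsilon=\sup_I|a'-b|,\qquad V=\sum_u|b_u|\sup_{\theta\in I}(\mathrm E_\theta r_u^2)^{1/2},\qquad W=\sum_u|b_u|(1+|u|)\sup_{\theta\in I}e^{u\theta}.$$
For a measurable $\boldsymbol f:\mathbb R^n\to I^n$, consider
$$\mathrm{IC}(\boldsymbol f)=\sum_{i=1}^n\Big[a(f_i(\boldsymbol y))-a(\theta_0)-\sum_ub_ur_u(y_i)\{f_i(\boldsymbol y-u\boldsymbol e_i)-\theta_0\}\Big].\tag{3}$$
Its error is
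$$\mathrm{IC}(\boldsymbol f)-\ell(\boldsymbol f)=\sum_i(a'-b)(\theta_i^*)\{f_i(\boldsymbol y)-\theta_0\}-\sum_ub_u\sum_i\xi_{iu},\tag{4}$$
where
$$\xi_{iu}=r_u(y_i)\{f_i(\boldsymbol y-u\boldsymbol e_i)-\theta_0\}-e^{u\theta_i^*}\{f_i(\boldsymbol y)-\theta_0\}.$$
The first sum in (4) is at most $Cn\varepsilon$ in absolute value. By (2), $\mathrm E\xi_{iu}=0$ and $\mathrm E\xi_{iu}^2\le C\,\mathrm Er_u(y_i)^2$.

Let $\Delta_j\boldsymbol f=\boldsymbol f(\boldsymbol y+u\boldsymbol e_j)-\boldsymbol f(\boldsymbol y)$. For $i\ne j$, expanding the product and applying (2) in coordinates $i$ and $j$ gives
$$\mathrm E(\xi_{iu}\xi_{ju})=e^{u(\theta_i^*+\theta_j^*)}\,\mathrm E(\Delta_jf_i\,\Delta_if_j).\tag{5}$$
This is a difference analogue of the second-order Stein formula of Bellec and Zhang (2021). It implies
$$\mathrm E\Big(\sum_i\xi_{iu}\Big)^2\le Cn\sup_{\theta\in I}\mathrm E_\theta r_u^2+\sup_{\theta\in I}e^{2u\theta}\sum_j\mathrm E\|\Delta_j\boldsymbol f\|^2.$$
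By Minkowski's inequality and (R1), the second sum in (4) has $L^2$ norm at most $C(V+W)\sqrt n$ when $\boldsymbol f=\hat{\boldsymbol\theta}_\lambda$. By (R3), its norm is at most $C(Vn^{1/2}+Wn^{3/4})$ when $\boldsymbol f=\tilde{\boldsymbol\theta}_t$.

We use the latter bound to select from the whole path. Since $D_0(\boldsymbol y)\le C(n+\|\boldsymbol y\|_1)$, Chebyshev's inequality gives a constant $C_0$ such that $D_0\le C_0n$ with probability $1-O(1/n)$. Take an integer $1\le N\le n$, put $t_j=C_0nj/N$ for $0\le j\le N$, and select the fit $\tilde{\boldsymbol\theta}_{t_j}$ with the smallest value of (3).

On the event $D_0\le C_0n$, property (R2) places every point of the path within $C\sqrt{n/N}$ of a candidate. As $\ell$ is $C\sqrt n$-Lipschitz, the restriction to the candidates costs at most $Cn/\sqrt N$. The complementary event contributes $O(1)$. Finally, the expected maximum of $N+1$ absolute errors is at most $\sqrt{N+1}$ times their largest $L^2$ norm. We have proved the following.

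**Theorem 1.** *For every sum $b$ as above with $V<\infty$, and every integer $1\le N\le n$,*
$$\mathrm{Err}_n\le C\{n\varepsilon+(V+W)\sqrt n\},$$
$$\mathrm{Reg}_n\le C\{n\varepsilon+\sqrt N(Vn^{1/2}+Wn^{3/4})+n/\sqrt N\},$$
*where $C$ depends only on $\nu$ and $I$. If $\varepsilon=0$, then $\mathrm{IC}(\hat{\boldsymbol\theta}_\lambda)$ is a finite correction for every design and every $\lambda$.*

## 4. Lower bound

Throughout this section, (C1) holds and $L(\zeta_0)=0$ for some $\zeta_0\in\mathbb C$.

### 4.1. Diagonal designs

Let $\psi(x)$ be the minimizer of $a(\theta)-x\theta$ over $I$. If $\boldsymbol X$ is diagonal with $i$-th entry $1/s>0$, the $i$-th fitted value is $g_{s\lambda}(y_i)$, where
$$g_\lambda(y)=\operatorname{median}\{\psi(y-\lambda),\theta_0,\psi(y+\lambda)\}.$$
Define
$$R(\theta,\lambda)=\mathrm E_\theta\big[a(g_\lambda(y))-a(\theta_0)-a'(\theta)\{g_\lambda(y)-\theta_0\}\big],\qquad F(\lambda)=\int g_\lambda(y)e^{\zeta_0y}\nu(dy).$$
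Both functions are continuous in $\lambda\in[0,\infty]$ and vanish at $\lambda=\infty$.

The pole of $a'$ at $\zeta_0$ is inherited by $L(\cdot)R(\cdot,\lambda)$ exactly when $F(\lambda)\neq0$. The next lemma, proved in the appendix, excludes complete cancellation.

**Lemma 1.** *There is an intercept $\theta_0\in[\theta_-,\theta_+)$ such that $F\not\equiv0$ and $R(\theta_+,\lambda_0)<0$ for some $\lambda_0\in(0,\infty)$. Under (C3), every $\theta_0\in[\theta_-,\theta_+)$ has these properties.*

We fix such an intercept from now on.

### 4.2. Two priors

Parametrize $I$ by $\theta(x)$, $x\in[-1,1]$. If $\nu$ is carried by the nonnegative integers, take $e^{\theta(x)}$ affine in $x$. Otherwise, take $\theta(x)$ affine. In both cases $e_y(x)=e^{\theta(x)y}$ extends to an entire function, as does
$$L_h(x)=\int h(y)e_y(x)\nu(dy)$$
for bounded $h$. In particular, $L_1(x)=L(\theta(x))$.

Let $x_0\notin[-1,1]$ be the point corresponding to $\zeta_0$, so that $e_y(x_0)=e^{\zeta_0y}$. Write $x_0=(w+w^{-1})/2$ with $\rho=|w|>1$. The function $1/\theta'(x)$ extends to an entire function that is nonzero at $x_0$. Hence
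$$a'(\theta(x))=\frac{L_1'(x)}{\theta'(x)L_1(x)}$$
is meromorphic, with a simple pole at $x_0$.

Put $Z=\int L_1d\omega$, and define probability measures
$$d\pi_0=\frac{L_1}{Z}\,d\omega,\qquad d\pi_\pm=(1\pm\phi_k)\,d\pi_0,\qquad \phi_k=\frac12\Big(T_k-\int T_k\,d\pi_0\Big).$$
We also regard them as priors on $I$.

Let $\gamma_k(y)=\int T_ke_y\,d\omega$. Under $\pi_0$, the marginal density of $y$ with respect to $\nu$ is $\gamma_0/Z$. Under this law, $\gamma_k/\gamma_0$ has mean $\int T_kd\pi_0$ and second moment
$$\delta_k^2=\int\frac{\gamma_k^2}{Z\gamma_0}\,d\nu.$$
The marginal likelihood ratio of $\pi_\pm$ to $\pi_0$ is $1\pm(\gamma_k/\gamma_0-\int T_kd\pi_0)/2$. Thus $|\int T_kd\pi_0|\le\delta_k$, and the corresponding $\chi^2$ divergence is at most $\delta_k^2/4$. By tensorization and the triangle inequality, the laws of at most $n$ independent observations under $\pi_+$ and $\pi_-$ satisfy
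$$\mathrm{TV}\le(e^{n\delta_k^2/4}-1)^{1/2}\le\tfrac12\qquad\text{if }n\delta_k^2\le\tfrac12.\tag{6}$$

When $\theta(x)$ is affine, (1) gives $|\gamma_k(y)|\le M^{-k}e^{CM|y|}$ for every $M>1$, while $\gamma_0(y)\ge e^{-C|y|}$. In the integer case, $e_y$ is a polynomial of degree $y$, so $\gamma_k(y)=0$ for $y<k$. Since $|\gamma_k|\le\gamma_0$, that case gives
$$\delta_k^2\le C\sum_{y\ge k}\nu(y)e^{\theta_+y}.\tag{7}$$
In either case, (C1) implies
$$\delta_k=O(M^{-k})\quad\text{for every }M>1.\tag{8}$$

The perturbation changes the average risk by $\pm J_k(\lambda)$, where
$$J_k(\lambda)=\int\phi_k(x)R(\theta(x),\lambda)\,\pi_0(dx).$$
Suppose that $F(\lambda_1)\ne F(\lambda_2)$. With $g=g_{\lambda_1}-g_{\lambda_2}$ and $h=a(g_{\lambda_1})-a(g_{\lambda_2})$, we have
$$J_k(\lambda_1)-J_k(\lambda_2)=\frac1{2Z}\int T_kH\,d\omega+O(\delta_k),\qquad H(x)=L_h(x)-a'(\theta(x))L_g(x).\tag{9}$$
Because $L_g(x_0)=F(\lambda_1)-F(\lambda_2)$, the meromorphic function $H$ has a simple pole at $x_0$.

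Fix $\rho_1>\rho$. Choose a polynomial $q$, of degree $d$ say, that removes all other poles of $H$ in $\overline{\mathcal E}_{\rho_1}$ and has $q(x_0)\ne0$. Then $qH$ is a nonzero multiple of $(x_0-x)^{-1}$ plus a function analytic on $\overline{\mathcal E}_{\rho_1}$. The elementary formula
$$\int\frac{T_k(x)}{x_0-x}\,\omega(dx)=\frac{2w^{-k}}{w-w^{-1}}$$
and (1) give $|\int T_{j+d}\,qH\,d\omega|\ge c\rho^{-j}$ for all large $j$. By the recurrence $2xT_k=T_{k-1}+T_{k+1}$, the polynomial $qT_{j+d}$ is a combination of $T_j,\ldots,T_{j+2d}$ with coefficients independent of $j$. Combining this with (8) and (9) yields the following.

**Lemma 2.** *If $F(\lambda_1)\ne F(\lambda_2)$, there is $c>0$ such that, for every sufficiently large $j$, some $k\ge j$ satisfies $|J_k(\lambda_1)-J_k(\lambda_2)|\ge c\rho^{-j}$.*

### 4.3. A risk curve with two minima

An error in estimating the risk need not affect the selection of $\lambda$. We therefore construct a risk curve whose minimizer is decided by the sign of the perturbation.

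Put
$$A(\lambda)=\frac{R(\theta_0,\lambda)}{R(\theta_0,0)},\qquad S(\lambda)=\frac{R(\theta_+,\lambda_0\lambda)}{|R(\theta_+,\lambda_0)|}.$$
Here $R(\theta_0,\lambda)\ge0$ is an expected divergence, and $R(\theta_0,0)>0$ because $P_{\theta_0}\{y>a'(\theta_0)\}>0$. Thus $A\ge0$, $A(0)=1$, $S(1)=-1$ and $A(\infty)=S(\infty)=0$.

For $t\in[0,2]$, let
$$Q_t(\lambda)=A(\lambda/K^2)+tS(\lambda)+2\|S\|_\infty A(K^2\lambda).$$
By continuity, we can fix $K>1$ so large that, for all $t\in[0,2]$,
$$Q_t(0)\ge1,\quad Q_t(K)\ge0.9,\quad \min_{[K,\infty]}Q_t\ge-0.1,\quad \min_{[0,K]}Q_0\ge0.9,\quad Q_2(1)\le-0.9.$$
The set $\{\lambda:\min_tQ_t(\lambda)\le1/4\}$ is then the union of compact sets $\Lambda_1\subset(0,K)$ and $\Lambda_2\subset(K,\infty]$.

For each $(\lambda_1,\lambda_2)\in\Lambda_1\times\Lambda_2$, some $s\in(0,\infty)$ has $F(s\lambda_1)\ne F(s\lambda_2)$. Otherwise, iteration would give $F\equiv F(\infty)=0$. By compactness, a finite set $\mathcal S$ of such values serves all pairs. Define
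$$\bar R_t(\lambda)=Q_t(\lambda)+\eta\sum_{s\in\mathcal S}\int R(\theta,s\lambda)\,\pi_0(d\theta),$$
with $\eta>0$ so small that the added term is at most $1/4$ in absolute value.

The difference $\min_{[0,K]}\bar R_t-\min_{[K,\infty]}\bar R_t$ is continuous in $t$. It is at least $0.65$ at $t=0$ and at most $-0.3$ at $t=2$, so it vanishes for some $t$. The common minimum is at most $\bar R_t(\infty)=0$. Minimizers on the two intervals therefore lie in $\Lambda_1$ and $\Lambda_2$. Normalizing the weights gives the following.

**Lemma 3.** *There are finitely many weights $v_m>0$ summing to one, scales $s_m>0$, and priors $\pi^{(m)}$ on $I$, with $\pi^{(1)}=\pi_0$, such that*
$$\bar R(\lambda)=\sum_mv_m\int R(\theta,s_m\lambda)\,\pi^{(m)}(d\theta)$$
*has global minimizers $\lambda_1,\lambda_2\in[0,\infty]$ with $F(s_1\lambda_1)\ne F(s_1\lambda_2)$.*

### 4.4. Evaluation of the regret

Take a diagonal design with $nv_m+O(1)$ entries equal to $1/s_m$ for each $m$. Draw the corresponding $\theta_i^*$ independently from $\pi^{(m)}$, except that $\pi^{(1)}$ is replaced by $\pi_+$ or $\pi_-$. Denote the two joint expectations by $\mathrm E_\pm$, and put
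$$\bar R_\pm(\lambda)=\bar R(\lambda)\pm v_1J_k(s_1\lambda).$$
The appendix shows that, uniformly in $k$,
$$\mathrm E_\pm\sup_\lambda|\ell(\hat{\boldsymbol\theta}_\lambda)-n\bar R_\pm(\lambda)|\le Cn^{2/3}.\tag{10}$$

We have $\bar R_++\bar R_-\ge2\min\bar R$. Bound $\min\bar R_+$ and $\min\bar R_-$ by their values at $\lambda_1$ and $\lambda_2$, taken in either order. This gives, for every $\lambda$,
$$\sum_\pm\{\bar R_\pm(\lambda)-\min\bar R_\pm\}\ge v_1|J_k(s_1\lambda_1)-J_k(s_1\lambda_2)|.\tag{11}$$
The maximum regret of any rule is at least $\mathrm E_\pm\ell(\hat{\boldsymbol\theta}_{\hat\lambda})-\inf_\lambda\mathrm E_\pm\ell(\hat{\boldsymbol\theta}_\lambda)$ for either sign. Average over the two signs, use (10), and integrate (11) against the minimum of the two marginal densities of the data. By (6), the maximum regret is at least
$$\frac{nv_1}{4}|J_k(s_1\lambda_1)-J_k(s_1\lambda_2)|-Cn^{2/3}\qquad\text{if }n\delta_k^2\le\tfrac12.$$

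For estimation of the loss, the identity design suffices. Fix $\lambda$ with $F(\lambda)\ne0$, and draw all $\theta_i^*$ from $\pi_+$ or all from $\pi_-$. The two means of $\ell(\hat{\boldsymbol\theta}_\lambda)$ differ by $2n|J_k(\lambda)|$, and its variances are $O(n)$. Under the condition in (6), every criterion therefore has maximum error at least $n|J_k(\lambda)|/2-C\sqrt n$.

Apply Lemma 2 to the pairs $(s_1\lambda_1,s_1\lambda_2)$ and $(\lambda,\infty)$. For every sufficiently large $j$ with $\sup_{k\ge j}n\delta_k^2\le1/2$, we obtain
$$\min(\mathrm{Err}_n,\mathrm{Reg}_n)\ge cn\rho^{-j}-Cn^{2/3}.\tag{12}$$
By (8), we may take $j=o(\log n)$.

The pole also excludes a finite correction at each fixed $n$. Suppose that one exists for the identity design and the above $\lambda$. Fix $\theta_2^*,\ldots,\theta_n^*$, integrate out $y_2,\ldots,y_n$, and subtract a constant. This gives a square-integrable $h$ with $\mathrm E_\theta h=R(\theta,\lambda)$ on $I$. By (C1) and the Cauchy-Schwarz inequality, $\int h(y)e^{\zeta y}\nu(dy)$ is entire. But it agrees on $I$ with $L(\theta)R(\theta,\lambda)$, whose continuation has a pole at $\zeta_0$, a contradiction.

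**Theorem 2.** *Assume (C1), and suppose that $L$ has a complex zero. Then*
$$\mathrm{Err}_n=n^{1-o(1)}\qquad\text{and}\qquad\mathrm{Reg}_n=n^{1-o(1)}.$$
*The first lower bound holds for the identity design. The second holds for diagonal designs whose diagonal entries lie in a fixed finite subset of $(0,\infty)$. Both use the intercept of Lemma 1. For that intercept and some $\lambda>0$, the identity design has no finite correction for any $n$.*

## 5. Classification of families

### 5.1. Tails lighter than the Poisson

We use the extension by Ostrovskii (1962) of the theorem of Marcinkiewicz (1939), in the form recalled by Eremenko and Fryntov (2021). It states that an entire characteristic function $\varphi$ with no zeros and with $\log^+\log\max_{|z|=r}|\varphi(z)|=o(r)$ belongs to a normal distribution.

For all $K>0$ and $r\geq0$, we have $r|y|\le K|y|\log(1+|y|)+Ke^{r/K}$. Under (C2), it follows that
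$$\log|L(\zeta)|\le Ke^{|\zeta|/K}+C_K.$$
Since $K$ is arbitrary, the growth condition holds. Every non-Gaussian family satisfying (C2) therefore falls under Theorem 2.

Conversely, let $\nu=\mathrm N(\mu,\sigma^2)$, and put $\boldsymbol f=\hat{\boldsymbol\theta}_\lambda-\theta_0\boldsymbol1$. By (R1) and Stein's identity, $-D_\lambda+\sigma^2\operatorname{div}\boldsymbol f$ is unbiased. By Theorem 2.1 of Bellec and Zhang (2021), which applies to Lipschitz maps, its mean squared distance from $\ell(\hat{\boldsymbol\theta}_\lambda)$ is
$$\sigma^2\mathrm E\|\boldsymbol f\|^2+\sigma^4\mathrm E\operatorname{tr}\{(\nabla\boldsymbol f)^2\}=O(n).$$
For the regret, take $b(\theta)=\mu+\sigma^2(e^{u\theta}-1)/u$ with $0<u\leq1$. Then $\varepsilon=O(u)$ and $V+W=O(1/u)$. Theorem 1 with $u=n^{-1/12}$ and $N=\lceil n^{1/6}\rceil$ gives $\mathrm{Reg}_n=O(n^{11/12})$.

**Theorem 3.** *Under (C2), the following are equivalent.*

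1. *The family is Gaussian.*
2. *A finite correction exists for every design and every $\lambda$.*
3. *$\mathrm{Err}_n=O(n^{1-\eta})$ for some $\eta>0$.*
4. *$\mathrm{Reg}_n=O(n^{1-\eta})$ for some $\eta>0$.*

### 5.2. Count data

Assume (C3), and let $G(z)=\sum_y\nu(y)z^y$. This is an entire function of order $1/\alpha$ with $G(0)>0$, and $a'(\theta)=zG'(z)/G(z)$ at $z=e^\theta$.

Identity (2) holds for every integer $u\ge0$, with $r_u(y)=\nu(y-u)/\nu(y)$. For $0<\eta<\alpha/3$, condition (C3) and the inequality
$$(x+u)\log(x+u)\le x\log x+u\log u+(x+u)\log2$$
give, uniformly in $\theta\in I$,
$$\mathrm E_\theta r_u^2=\sum_{x\ge0}\frac{\nu(x)^2e^{\theta(x+u)-a(\theta)}}{\nu(x+u)}\le C^{u+1}e^{(\alpha+\eta)u\log u}\sum_{x\ge0}C^xe^{-(\alpha-3\eta)x\log x}.$$
These moments are therefore finite, and
$$\sup_{\theta\in I}\mathrm E_\theta r_u^2\le\exp\{(\alpha+o(1))u\log u\}\qquad(u\to\infty).\tag{13}$$

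If $G$ has no zero, Hadamard's factorization theorem shows that $\log G$ is a polynomial. Hence $a'$ is a polynomial in $e^\theta$, and Theorem 1 applies with $\varepsilon=0$ and constant $V,W$. We take $N=\lceil n^{1/4}\rceil$.

If $G$ has zeros, put $z_\pm=e^{\theta_\pm}$, and define $\rho>1$ by
$$\frac{\rho+\rho^{-1}}2=\min_{z:\,G(z)=0}\frac{|z-z_-|+|z-z_+|}{z_+-z_-}.\tag{14}$$
This is the value of $\rho$ in Section 4.2 for a zero attaining the minimum. Let $k_n=\log n/(\alpha\log\log n)$. By (7),
$$\delta_k^2\le\exp\{-(\alpha-o(1))k\log k\},$$
so (12) holds with $j=(1+o(1))k_n$.

For the matching upper bound, fix $1<\rho'<\rho$ and $0<\eta<1/2$, and let $k=\lfloor(1-\eta)k_n\rfloor$. Take for $b$ the Chebyshev series of $zG'/G$ on $[z_-,z_+]$, truncated at degree $k$. By (1), $\varepsilon\le C(\rho')^{-k}$. Expanding the Chebyshev polynomials in powers of $z$ gives $\sum_u|b_u|\le C^{k+1}$. Together with (13), this yields
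$$V\le n^{(1-\eta)/2+o(1)},\qquad W\le n^{o(1)}.$$
With $N=\lceil n^{\eta/2}\rceil$, every term in Theorem 1 other than $n\varepsilon$ is at most $n^{1-\eta/4+o(1)}$. This is negligible compared with $n(\rho')^{-k}$. Letting $\eta\downarrow0$ and $\rho'\uparrow\rho$, we obtain the following.

**Theorem 4.** *Assume (C3).*

*(i) If $G$ has no complex zero, a finite correction of the form (3) exists for every design and every $\lambda$. Moreover, $\mathrm{Err}_n=O(\sqrt n)$ and $\mathrm{Reg}_n=O(n^{7/8})$.*

*(ii) If $G$ has a complex zero, then for each $n$ some design and $\lambda$ have no finite correction, and both $\mathrm{Err}_n$ and $\mathrm{Reg}_n$ equal*
$$n\exp\Big\{-\Big(\frac{\log\rho}{\alpha}+o(1)\Big)\frac{\log n}{\log\log n}\Big\},$$
*with $\rho$ given by (14). This remains true if the intercept is fixed at any value in $[\theta_-,\theta_+)$.*

### 5.3. Examples

*Poisson and zero-truncated Poisson regression.* The Poisson family falls under Theorem 4(i), so the tail condition in Theorem 3 cannot be relaxed to include it. For the zero-truncated family, subtract one from the response, which changes neither the Lasso nor the loss. Then (C3) holds with $\alpha=1$, and $G(z)\propto(e^z-1)/z$. Theorem 4(ii) applies, and the minimum in (14) is attained at $z=\pm2\pi\mathrm i$.

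*Conway-Maxwell-Poisson regression.* Let $\nu(y)\propto(y!)^{-\alpha}$, with $\alpha>0$ known. If $G$ has no zero, write $zG'/G=\sum_{u=1}^db_uz^u$ with $b_d\ne0$. Comparing coefficients gives
$$y=\sum_{u=1}^db_u\{y(y-1)\cdots(y-u+1)\}^\alpha\qquad(y=1,2,\ldots).$$
Letting $y\to\infty$ forces $\alpha=1/d$. The $u$-th term then has an expansion in the powers $y^{u/d-j}$, $j=0,1,\ldots$. If $d\ge2$, the power $y^{1/d}$ occurs only in the first term, so $b_1=0$. But $y=1$ gives $b_1=1$. Thus Theorem 4(ii) applies for every $\alpha\ne1$.

*Logistic and binomial regression.* Here $L$ has a zero, and (7) gives $\delta_k=0$ for all large $k$. We can take $j$ constant in (12), so both $\mathrm{Err}_n$ and $\mathrm{Reg}_n$ have order $n$.

## 6. Extensions

### 6.1. Nonnegative infinitely divisible responses

Let $\nu$ be infinitely divisible on $[0,\infty)$, without assuming (C1). The Lévy-Khintchine formula gives $a'(\theta)=\int e^{\theta u}b(du)$ for a nonnegative measure $b$ on $[0,\infty)$. The relation $L'=a'L$ then reads $(b*\nu)(dy)=y\nu(dy)$. This is the classical size-bias property of such laws (see Arratia, Goldstein and Kochman 2019).

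Disintegrating $b\otimes\nu$ with respect to the sum gives a Markov kernel $\mathsf K$, independent of $\theta$, such that
$$\mathrm E_\theta\Big\{y\int h(y-u,u)\,\mathsf K(y,du)\Big\}=\int e^{\theta u}\,\mathrm E_\theta h(y,u)\,b(du).$$
Replace the inner sum in (3) by
$$y_i\int\{f_i(\boldsymbol y-u\boldsymbol e_i)-\theta_0\}\,\mathsf K(y_i,du).$$
The $i$-th error term now has mean zero and is bounded by $C(1+y_i)$. In place of (5), the covariance of two distinct terms is
$$\iint\mathrm E\big[\{f_i(\boldsymbol y+v\boldsymbol e_j)-f_i(\boldsymbol y)\}\{f_j(\boldsymbol y+u\boldsymbol e_i)-f_j(\boldsymbol y)\}\big]e^{\theta_i^*u+\theta_j^*v}\,b(du)\,b(dv).$$
The mass and first two moments of $e^{\theta u}b(du)$ are $a'(\theta)$, $a''(\theta)$ and $a'''(\theta)$, which are bounded on $I$. The estimates of Section 3 therefore hold with $\varepsilon=0$ and constants in place of $V,W$.

Thus these families have a finite correction for every design, with $\mathrm{Err}_n=O(\sqrt n)$ and $\mathrm{Reg}_n=O(n^{7/8})$. They include the negative binomial, gamma and inverse Gaussian families with known shape parameter. For the gamma family with shape $m$, the kernel makes $u/y$ a $\mathrm{Beta}(1,m)$ variable. For the Poisson family, $u=1$, and we recover the criterion of Deledalle (2017).

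### 6.2. Replicated designs

Theorem 2 does not depend on saturation. Fix an integer $m$, and repeat each row of a diagonal design $m$ times, so that $p=n/m$ and every leverage is $1/m$. The group sums are sufficient and follow the family generated by $\nu^{*m}$. The Lasso and its loss coincide with those of that family.

Since $L^m$ has the same zeros as $L$, Section 4 applies to the group sums. Under the assumptions of Theorem 2, both lower bounds $n^{1-o(1)}$ therefore hold with $p=n/m$, for every fixed $m$.

## 7. Discussion

The remark of Ninomiya and Kawano (2016) that the Gaussian correction does not extend holds in a strong form for light-tailed responses. In our setting, giving up exact unbiasedness does not recover even a small power of $n$ uniformly over designs. On the other hand, the correction does extend to nonnegative infinitely divisible responses. For logistic regression, any guarantee of $o(n)$ regret when $p$ is proportional to $n$ must use further information about the design or the coefficients.

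The lower bounds concern dense coefficient vectors and prediction at the observed design points. They do not conflict with results for fixed dimension, sparse signals or random designs. They are also asymptotic: when the nearest zero is far from $I$, the rate in Theorem 4(ii) exceeds $\sqrt n$ only for extremely large $n$.

Several questions remain open. We have not treated the Lasso without the constraint to $I$, and the exponents $7/8$ and $11/12$ are not claimed to be optimal. We also do not know whether, under (C1) alone, the absence of zeros always implies a polynomial improvement.

## Appendix

### Proof of (R1) and (R2)

Let $\operatorname{pen}(\boldsymbol\theta)=\min\{\|\boldsymbol\beta\|_1:\theta_0\boldsymbol1+\boldsymbol X\boldsymbol\beta=\boldsymbol\theta\}$. This function is convex and continuous on the compact convex set of feasible fits, and it vanishes only at $\theta_0\boldsymbol1$. The fit minimizes $-D+\lambda\operatorname{pen}$, which is strongly convex with modulus $v=\min_Ia''>0$. Hence, for every feasible $\boldsymbol\theta$,
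$$D_\lambda(\boldsymbol y)-D(\boldsymbol\theta;\boldsymbol y)+\lambda\{\operatorname{pen}(\boldsymbol\theta)-\operatorname{pen}(\hat{\boldsymbol\theta}_\lambda)\}\ge\frac v2\|\boldsymbol\theta-\hat{\boldsymbol\theta}_\lambda\|^2.\tag{15}$$
Adding (15) for $\boldsymbol y$ and $\boldsymbol y'$, each evaluated at the other fit, gives (R1).

Adding it for $\lambda<\lambda'$ gives $\operatorname{pen}(\hat{\boldsymbol\theta}_{\lambda'})\le\operatorname{pen}(\hat{\boldsymbol\theta}_\lambda)$. Then (15) yields
$$D_\lambda-D_{\lambda'}\ge\frac v2\|\hat{\boldsymbol\theta}_\lambda-\hat{\boldsymbol\theta}_{\lambda'}\|^2.$$
Continuity at finite $\lambda$ follows from compactness and uniqueness. Continuity at infinity follows from $\lambda\operatorname{pen}(\hat{\boldsymbol\theta}_\lambda)\le D_0$.

### Proof of (R3)

Let $\boldsymbol y'=\boldsymbol y+u\boldsymbol e_j$. The function $D(\cdot;\boldsymbol y)$ has Lipschitz constant at most $\|\boldsymbol y\|+C\sqrt n$, and $|D(\boldsymbol\theta;\boldsymbol y')-D(\boldsymbol\theta;\boldsymbol y)|\le C|u|$. By (R1),
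$$\sup_\lambda|D_\lambda(\boldsymbol y')-D_\lambda(\boldsymbol y)|\le\tau:=C|u|(\sqrt n+\|\boldsymbol y\|).$$
Let $\lambda$ be the value defining $\tilde{\boldsymbol\theta}_t(\boldsymbol y)$, so that $D_\lambda(\boldsymbol y)=\min\{t,D_0(\boldsymbol y)\}$. Then
$$|D_\lambda(\boldsymbol y')-\min\{t,D_0(\boldsymbol y')\}|\le2\tau.$$
Applying (R2) at $\boldsymbol y'$ gives $\|\hat{\boldsymbol\theta}_\lambda(\boldsymbol y')-\tilde{\boldsymbol\theta}_t(\boldsymbol y')\|^2\le C\tau$. The claim follows from (R1) and the triangle inequality.

### Proof of Lemma 1

The divergence from $P_{\theta_+}$ to $P_\theta$ is strictly decreasing in $\theta\in I$. When $\theta_0=\theta_-$, we have $g_0(y)\ge\theta_0$, with strict inequality with positive probability. Thus $R(\theta_+,0)<0$. By continuity, $R(\theta_+,\lambda_0)<0$ for some $\lambda_0>0$ and all $\theta_0$ in an open interval $I'\subset I$.

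Let $\tilde\nu(dy)=e^{\zeta_0y}\nu(dy)$, a nonzero finite complex measure, and let $M(x)=\tilde\nu((-\infty,x])$. Raising the intercept from $\theta_0$ to $\theta_0'$ changes $g_\lambda(y)$ by
$$\int_{\theta_0}^{\theta_0'}\mathbf 1\{|y-a'(s)|<\lambda\}\,ds.$$
Suppose that $F\equiv0$ for every intercept in $I'$. Then $M(x+\lambda)=M(x-\lambda)$ for almost every $(x,\lambda)\in a'(I')\times(0,\infty)$. By Fubini's theorem, $M$ is almost everywhere symmetric about two distinct points, and hence almost everywhere periodic. Since $M(-\infty)=0$ and $M$ is right-continuous, $M\equiv0$. This contradicts $\tilde\nu\ne0$.

Now assume (C3), and take any $\theta_0\in[\theta_-,\theta_+)$. For $\lambda>a'(\theta_0)$,
$$g_\lambda(y)=\max\{\theta_0,\psi(y-\lambda)\}.$$
This exceeds $\theta_0$ for large $y$, so $R(\theta_+,\lambda)<0$.

Locally in $\lambda$, only finitely many terms of $F(\lambda)=\sum_y\tilde\nu(y)g_\lambda(y)$ are nonconstant. For large $y$, the derivative of the $y$-th term jumps by $\tilde\nu(y)/a''(\theta_0)\ne0$ at $\lambda=y-a'(\theta_0)$. Only the term with index $y+d$, where $d=a'(\theta_+)-a'(\theta_0)>0$, can cancel this jump. If $F\equiv0$, then $d$ must be an integer and
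$$\frac{\tilde\nu(y+d)}{a''(\theta_+)}=\frac{\tilde\nu(y)}{a''(\theta_0)}$$
for all large $y$. This is impossible, because $|\tilde\nu(y)|$ decays faster than every geometric sequence.

### Proof of (10)

Under $\mathrm E_\pm$, the loss is a sum of $n$ independent processes in $\lambda$, and its mean is $n\bar R_\pm(\lambda)+O(1)$ uniformly. The $i$-th summand is a uniformly Lipschitz function of $g_{s\lambda}(y_i)$, which moves continuously and monotonically to $\theta_0$. Adding and subtracting $C|g_{s\lambda}(y_i)-\theta_0|$ expresses it as a difference of two bounded, continuous, nonincreasing processes.

For a sum of $n$ independent processes of this kind, choose $N+1$ points, including $0$ and $\infty$, such that the mean decreases by at most $Cn/N$ between consecutive points. The variance at each point is $O(n)$. By monotonicity, the expected uniform deviation from the mean is at most $C(n/N+\sqrt{Nn})$. Taking $N=\lceil n^{1/3}\rceil$ proves (10).

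## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In *Second International Symposium on Information Theory*. Akadémiai Kiadó, Budapest.

Arratia, R., Goldstein, L. and Kochman, F. (2019). Size bias for one and all. *Probab. Surv.* **16** 1–61.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903. Theorem numbering follows arXiv:1811.04121.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

Deledalle, C.-A. (2017). Estimation of Kullback-Leibler losses for noisy recovery problems within the exponential family. *Electron. J. Stat.* **11** 3141–3164.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* **32** 407–499.

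Eremenko, A. and Fryntov, A. (2021). Stability in the Marcinkiewicz theorem. arXiv:2106.14078.

Flynn, C. J., Hurvich, C. M. and Simonoff, J. S. (2013). Efficiency for regularization parameter selection in penalized likelihood estimation of misspecified models. *J. Amer. Statist. Assoc.* **108** 1031–1043.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* **6** 473–484.

Kang, B., Polyanskiy, Y. and Teh, A. (2026). Function estimation in the empirical Bayes setting. arXiv:2601.18689.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* **44** 612–618.

Ninomiya, Y. and Kawano, S. (2016). AIC for the Lasso in generalized linear models. *Electron. J. Stat.* **10** 2537–2560.

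Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2022). Unbiased test error estimation in the Poisson means problem via coupled bootstrap techniques. arXiv:2212.01943.

Ostrovskii, I. V. (1962). On the application of a law established by Wiman and Valiron to the investigation of characteristic functions of probability laws. *Soviet Math. Dokl.* **3** 433–437.

Robbins, H. (1956). An empirical Bayes approach to statistics. In *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 157–163.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. Ser. B* **58** 267–288.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM, Philadelphia.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47** 857–883.

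Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* **35** 2173–2192.
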